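\documentclass[aps,prl,reprint,amsmath,amssymb]{revtex4-2}
\usepackage{hyperref}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}

\title{Hierarchy of chaotic dynamics from a single convex kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the mean-field theory of chaos in random hierarchical networks due to Ku\'smierz \textit{et al.} The activity at any level is a correlation between two neurons, so all levels are governed by one function, the covariance kernel of the activation function. Its values are the order parameters, and its slopes determine the Lyapunov exponents. Its convexity implies that every active steady state is chaotic, and that loosely balanced activity across $L$ levels gives a maximal exponent $O(L^{-2})$. These two conclusions, first obtained for the error function, follow for general odd sigmoids without evaluating an integral. The weights are quenched, and the Gaussian form of the input currents is proved along the way.
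\end{abstract}
\maketitle

\textit{Introduction.---}Recurrent networks often compute well close to the onset of chaos~\cite{bertschinger}, but a homogeneous random network is close to it only when its gain is finely tuned~\cite{sompolinsky,molgedey,cessac}. Brain networks consist of nested modules~\cite{meunier}, and Ku\'smierz, Pereira-Obilinovic, Lu, Mastrovito, and Mihalas~\cite{source} found that this structure can take the place of fine tuning. In their model each level has its own activity and its own Lyapunov exponent. Any active steady state is chaotic, but only weakly so if many levels share the activity. Which property of the model is responsible for this?

The derivation in Ref.~\cite{source} replaces the input currents by Gaussian fields and assumes that activity and perturbation remain orthogonal. It then averages over the levels, once for the activity and once for the perturbation. Chaos and its attenuation are read off from explicit integrals of the error function, and a coarse-graining argument suggests that other sigmoids behave alike. We know of no other derivation for this model. Rigorous limit theorems are available for noisy homogeneous networks~\cite{moynot} and for broad classes of wide networks with shared weights~\cite{yang}. Recent mean-field calculations give the full Lyapunov spectrum of a single population~\cite{clark,wang}. Does a hierarchy require comparable machinery?

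Here we show that it is enough to look at two neurons. Each order parameter is an average over pairs, and almost all of these pairs have the same input covariance. This replaces both multilevel averages by one line. Convexity then replaces the integrals and the coarse-graining argument. Finally, a short induction proves the two assumptions of Ref.~\cite{source}.

The tools are borrowed. The kernel is the correlation map, or dual activation, of deep networks, whose slope and Hermite series are well studied~\cite{poole,daniely,joudaki}. Its derivative is given by Price's theorem~\cite{price}, and its arcsine form is due to Sheppard and Williams~\cite{sheppard,williams}. The induction uses Gaussian conditioning~\cite{bolthausen,bayati} in the orthogonalized form of Ref.~\cite{lu}. It also uses the observation that an odd activation function makes fixed weights act like resampled ones~\cite{mozeika}. Our contribution is to reduce the whole hierarchy to these tools.

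\textit{Model.---}The network consists of $P_1$ modules of level $1$. Each module of level $j-1$ consists of $P_j$ modules of level $j$, and the modules of level $L$ are single neurons. There are $N_j=P_1\cdots P_j$ modules of level $j$ and $N=N_L$ neurons. We use the inner product $\langle u,w\rangle=N^{-1}\sum_a u_aw_a$ and its norm. Let $M_j$ replace each entry of a vector by the mean over its level-$j$ module. This is the orthogonal projection onto the space $V_j$ of vectors constant on such modules, so $\|M_ju\|$ is non-decreasing in $j$.

The activity and an infinitesimal perturbation obey
\begin{subequations}\label{eq:dynamics}
\begin{align}
x(t+1)&=\phi(Jx(t)),\\
\epsilon(t+1)&=\phi'(Jx(t))\odot J\epsilon(t),
\end{align}
\end{subequations}
where $\odot$ is the entrywise product and
\begin{equation}
J=\sum_{j=1}^L\sigma_jW_j,\qquad W_j=\Xi^{(N_j)}\otimes O^{(N/N_j)}.
\end{equation}
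Here $\sigma_j\ge0$, and $O^{(m)}$ is the $m\times m$ matrix with all entries $1/m$. The $N_j\times N_j$ matrices $\Xi^{(N_j)}$ are independent, with i.i.d.\ centered Gaussian entries of variance $1/N_j$. This is Eq.~(18) of Ref.~\cite{source} written as a sum. Note that $W_j=W_jM_j$.

As in Ref.~\cite{source}, $\phi$ is continuous, odd, and non-decreasing, and is normalized by $\phi(\infty)=\phi'(0)=1$. That work uses $\phi'$ without specifying its regularity. We take $\phi$ to be $C^1$, except possibly at finitely many nonzero points, and assume $0\le\phi'\le K$. This includes $\tanh$, the saturating linear function, and $\phi_\infty(x)=\erf(\sqrt\pi x/2)$.

\textit{Mean-field analysis.---}Let $(U,U')$ be a centered Gaussian pair with variances $v$ and covariance $c\in[0,v]$. Define
\begin{equation}
F_v(c)=\E\,\phi(U)\phi(U'),\qquad G_v(c)=\E\,\phi'(U)\phi'(U').
\end{equation}
Throughout, $z$ is a standard Gaussian variable and $Dz$ is its law. Conditioning on the part shared by $U$ and $U'$ gives
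\begin{equation}\label{eq:nested}
F_v(c)=\int D\tilde z\left[\int Dz\,\phi\big(\sqrt c\,\tilde z+\sqrt{v-c}\,z\big)\right]^2,
\end{equation}
and likewise for $G_v$ with $\phi'$. Both kernels are continuous in $(c,v)$ by bounded convergence, and $G_0(0)=1$. For $v>0$ (see Appendix C),
\begin{equation}\label{eq:series}
F_v(c)=\sum_{n\ \mathrm{odd}}b_n^2\,(c/v)^n,\qquad G_v=F_v',
\end{equation}
where the $b_n$ depend on $v$, $b_1\ne0$, and $b_n\neq0$ for some $n\ge3$. Thus $F_v$ vanishes at $0$, has positive slope, and is strictly convex on $[0,v]$.

In the mean-field limit, $P_1,\dots,P_L\to\infty$ at arbitrary relative rates, with $L$ and the $\sigma_j$ fixed. Limits of random quantities are in probability. The initial vectors are independent of $J$. For each $j$ we assume that $\|M_jx(0)\|^2$ and $\|M_j\epsilon(0)\|^2$ tend to constants $q_j(0)$ and $q_j^\epsilon(0)$, and that the component of $\epsilon(0)$ along $M_jx(0)$ tends to zero in norm. The last condition describes a generic perturbation and is imposed only at $t=0$.

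\textbf{Theorem 1.} (a) For every fixed $t$ and $j$, $\|M_jx(t)\|^2\to q_j(t)$ and $\|M_j\epsilon(t)\|^2\to q_j^\epsilon(t)$, where
\begin{subequations}\label{eq:mf}
\begin{align}
q_j(t+1)&=F_{v(t)}\big(A_j(t)\big),\label{eq:mfq}\\
q_j^\epsilon(t+1)&=G_{v(t)}\big(A_j(t)\big)\,A_j^\epsilon(t),\label{eq:mfe}
\end{align}
\end{subequations}
with $A_j=\sum_{i\le j}\sigma_i^2q_i$, $A_j^\epsilon=\sum_{i\le j}\sigma_i^2q_i^\epsilon$, and $v=A_L$.

(b) Suppose that $q_j(t)\to q_j$ for all $j$ as $t\to\infty$, and in this steady state set
\begin{equation}\label{eq:R}
R_j^2=\sigma_j^2\,G_v(A_j),\qquad\lambda_j=\ln R_j\in[-\infty,\infty).
\end{equation}
If $i$ is the first level with $q_i^\epsilon(0)>0$, then for $j\ge i$
\begin{equation}\label{eq:rate}
\lim_{t\to\infty}\frac1{2t}\ln q_j^\epsilon(t)=\max_{i\le l\le j}\lambda_l .
\end{equation}

The proof is in Appendices A and B. In view of (\ref{eq:nested}), Eqs.~(\ref{eq:mfq}) and (\ref{eq:R}) are Eqs.~(19) and (20) of Ref.~\cite{source}. The case $i=j$ identifies $\lambda_j$ as the exponent of level $j$. The case $i=1$, $j=L$ gives the maximal Lyapunov exponent $\lambda_{max}=\max_j\lambda_j$.

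Convexity gives $q_j(t+1)\ge\sigma_j^2G_{v(t)}(0)\,q_j(t)$. A convergent sequence cannot grow geometrically, so every steady state reached from $q_1(0)>0$ satisfies
\begin{equation}\label{eq:stable}
\sigma_j^2G_v(0)=\big[\sigma_j\,\E\phi'(\sqrt v z)\big]^2\le1\quad\text{for all }j.
\end{equation}
We call a level active if $q_j>0$ and silent otherwise. At a silent level $A_j=0$, so (\ref{eq:stable}) says that $\lambda_j\le0$.

The two-level transitions follow directly, with $(\sigma_1,\sigma_2)=(\sigma_\mu,\sigma)$. Since $G_0(0)=1$, the linearization of (\ref{eq:mfq}) at zero is triangular with diagonal $(\sigma_\mu^2,\sigma^2)$. The quiescent state is therefore stable when both gains are below $1$. On the branch $q_1=0<q_2$, the multiplier of $q_1$ is $\sigma_\mu^2G_v(0)$, so the threshold for coherent activity is $\sigma_\mu^*=1/\E\phi'(\sigma\sqrt{q_2}z)$. Finally, if $\sigma_\mu\to\infty$ at fixed $\sigma$, then (\ref{eq:stable}) forces $v\to\infty$. Since $\int\phi'=2$, we get $R_2^2\le2K\sigma^2/\sqrt{2\pi v}\to0$. Strong modularity thus suppresses microscopic chaos.

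\textit{Multilevel balance.---}Consider a steady state with $q_L>0$. The function $v\mapsto F_v(v)=\E\phi(\sqrt vz)^2$ increases strictly and continuously from $0$ to $1$. Hence $q_L$ alone determines $v$, the kernel $F=F_v$, and the ratio
\begin{equation}
\kappa=\frac{F'(v)}{F'(0)}=\frac{\E[\phi'(\sqrt vz)^2]}{[\E\phi'(\sqrt vz)]^2},
\end{equation}
whatever the depth and the gains. By continuity, $\kappa$ is bounded when $q_L$ is bounded away from $1$.

The levels are now points $(A_j,q_j)$ on the graph of one convex function. Put $A_0=q_0=0$. At an active level, the definitions of $A_j$ and $R_j$ read
\begin{equation}\label{eq:master}
\sigma_j^2=\frac{A_j-A_{j-1}}{q_j},\qquad
R_j^2=\frac{(A_j-A_{j-1})F'(A_j)}{F(A_j)}.
\end{equation}
Conversely, any nonzero sequence $0\le q_1\le\dots\le q_L<1$ is a fixed point of (\ref{eq:mfq}) for these gains, with $A_j=F^{-1}(q_j)$. The gains of silent levels do not enter the fixed-point equations. Write $\Delta_j=q_j-q_{j-1}$ and $\Delta=\max_j\Delta_j$.

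\textbf{Theorem 2.} (a) Every steady state with $q_L>0$ has $\lambda_{max}>0$.

(b) If its silent levels, if any, obey (\ref{eq:stable}), then
\begin{equation}\label{eq:edge}
\lambda_{max}\le\tfrac12\kappa^5(\Delta/q_L)^2.
\end{equation}

(c) For $\phi=\phi_\infty$ and $\theta_j=\pi q_j/2$, the active levels satisfy
\begin{equation}\label{eq:closed}
\sigma_j^2=\frac{\sin\theta_j-\sin\theta_{j-1}}{\theta_j(1-\sin\theta_L)},\qquad
R_j^2=\frac{\sin\theta_j-\sin\theta_{j-1}}{\theta_j\cos\theta_j}.
\end{equation}
Moreover, under the hypothesis of (b) and with $\delta=\pi\Delta/2$, we have $\lambda_{max}\le\delta^2/2$ whenever $\delta^2\tan\theta_L\le1/2$.

\textit{Proof.} (a) At the first active level $k$ we have $A_{k-1}=0$. Hence $R_k^2=A_kF'(A_k)/F(A_k)$, which exceeds $1$ by strict convexity.

(b) Only active levels with $R_j>1$ matter. Convexity gives $A_j-A_{j-1}\le\Delta_j/F'(0)$, so
\begin{equation}\label{eq:twofactors}
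R_j^2\le\frac{\Delta_j}{q_j}\cdot\frac{F'(A_j)}{F'(0)}.
\end{equation}
The second factor is at most $\kappa$, so $R_j>1$ requires $q_j<\kappa\Delta_j$. Convexity also gives $A_j\le q_j/F'(0)$ and $v\ge q_L/F'(v)$. Therefore $A_j/v\le\kappa q_j/q_L\le\kappa^2\Delta/q_L$. The first factor in (\ref{eq:twofactors}) is at most $1$, and by (\ref{eq:series}) the second is at most $1+\kappa(A_j/v)^2$. Thus $R_j^2\le1+\kappa^5(\Delta/q_L)^2$, which gives (\ref{eq:edge}).

(c) For $\phi_\infty$ the kernel is an arcsine, which we insert into (\ref{eq:master}) in Appendix C.\qed

A loose balance means $\Delta\le Cq_L/L$ for a constant $C$. In that case
\begin{equation}
0<\lambda_{max}\le\frac{\kappa^5C^2}{2L^2}.
\end{equation}
Equations (\ref{eq:closed}) are Eqs.~(21) and (22) of Ref.~\cite{source}. Under the same balance, the condition in (c) holds once $L^2\ge\frac12\pi^2C^2\tan(\pi q_L/2)$, even if $q_L$ approaches $1$ as $L$ grows. This is a precise form of the edge-of-chaos criterion given there. Appendix D recovers the universal role of $\phi_\infty$ near saturation.

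\textit{Conclusion.---}We derived the hierarchy of chaotic dynamics from one convex curve. The first active level is chaotic because the tangent to this curve is steeper than the chord from the origin. In a balanced hierarchy, a level can expand perturbations only if it lies near the origin, where the curve is almost straight. The expansion is then weak.

As in Ref.~\cite{source}, the exponents are mean-field quantities: the network size diverges before time does, and the approach of (\ref{eq:mfq}) to a steady state is a hypothesis. We make no claim about the opposite order of limits, or about the attractor dimensions and the adaptation rule studied numerically in that work.

\onecolumngrid
\section*{End matter}
\twocolumngrid

\subsection{Appendix A: Derivation of (\ref{eq:mf})}

We treat activity and perturbation together by setting
\begin{align*}
u_{2t}&=x(t),&r_{j,2t}&=q_j(t),\\
u_{2t+1}&=\epsilon(t),&r_{j,2t+1}&=q_j^\epsilon(t),
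\end{align*}
where $q_j(t)$ and $q^\epsilon_j(t)$ are defined by (\ref{eq:mf}). Only a fixed number of these vectors is needed, and we take $P_1$ larger than that number.

For each $j$, apply the Gram--Schmidt procedure to $M_ju_0,M_ju_1,\dots$. This gives orthonormal vectors $e_{j0},e_{j1},\dots$ in $V_j$ with $\langle u_n,e_{jn}\rangle\ge0$. If a residual vanishes, choose the next orthonormal vector by a fixed measurable rule, taking it orthogonal to $u_1$ when $n=0$. With $g_{jn}=W_je_{jn}$ we have the exact identity
\begin{equation}\label{eq:exact}
Ju_n=\sum_j\sigma_j\sum_{m\le n}\langle u_n,e_{jm}\rangle\,g_{jm}.
\end{equation}
Let $\mathcal F_n$ be generated by the initial vectors and all $g_{jm}$ with $m\le n$. By (\ref{eq:dynamics}), (\ref{eq:exact}), and induction, $u_{n+2}$ and $e_{j,n+2}$ are $\mathcal F_n$-measurable.

Call a random vector in $V_j$ standard if its $N_j$ values are i.i.d.\ standard Gaussians. The matrix $W_j$ maps any fixed orthonormal family in $V_j$ to independent standard vectors. The same holds for our adaptive families. Indeed, suppose that, given $\mathcal F_{n-1}$, the restrictions of the $W_j$ to $V_j\cap\{e_{j0},\dots,e_{j,n-1}\}^\perp$ are independent and have the laws they would have on fixed subspaces. This is true for $n=0$. Each $e_{jn}$ is a known unit vector in its subspace. Rotational invariance splits the restriction into the standard vector $g_{jn}$ and an independent restriction to the next subspace, which continues the induction. Thus all the $g_{jn}$ are standard, and independent of each other and of the initial vectors.

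Consequently the fields
\begin{equation}
H_n=\sum_j\sigma_j\sqrt{r_{jn}}\,g_{jn}
\end{equation}
are exactly Gaussian. Each $H_n$ is independent of $\mathcal F_{n-1}$, and its restrictions to the $P_1$ top-level modules are i.i.d. We claim that for all $j$ and $m\le n$,
\begin{equation}\label{eq:claim}
\langle u_n,e_{jm}\rangle\to
\begin{cases}\sqrt{r_{jn}},&m=n,\\0,&m<n.\end{cases}
\end{equation}
Summing squares gives $\|M_ju_n\|^2\to r_{jn}$, which is Theorem 1(a). Since $\E\|g_{jm}\|^2=1$, Eqs.~(\ref{eq:exact}) and (\ref{eq:claim}) also give
\begin{equation}\label{eq:field}
\|Ju_n-H_n\|\to0.
\end{equation}

For $n=0,1$, the claim is our assumption on the initial vectors. Assume it up to index $n$. To prove it for $n+2$, we compare $u_{n+2}$ with
\begin{equation}
Y=\begin{cases}\phi(H_n),&n=2t,\\ \phi'(H_{n-1})\odot H_n,&n=2t+1.\end{cases}
\end{equation}
In both cases $Y$ is odd in $H_n$, and $|Y_a|\le K|H_{n,a}|$.

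\textit{Step 1: Two neurons give the norm.} The quantity $\|M_jY\|^2$ is the average of $Y_aY_b$ over ordered pairs of neurons in a common level-$j$ module. For $j<L$, discard the pairs that also share a module of level $j+1$. They form a fraction $1/P_{j+1}\to0$, and their moments are bounded. For $j=L$ we have $a=b$ and discard nothing. Every remaining pair has $\E H_{n,a}H_{n,b}=\sum_{i\le j}\sigma_i^2r_{in}$, so
\begin{equation}
\E\,Y_aY_b=\begin{cases}F_{v(t)}(A_j(t)),&n=2t,\\ G_{v(t)}(A_j(t))\,A_j^\epsilon(t),&n=2t+1.\end{cases}
\end{equation}
In both cases this equals $r_{j,n+2}$. Moreover, $\|M_jY\|^2$ is an average of $P_1$ i.i.d.\ terms, one for each top-level module. By Jensen's inequality each term has second moment at most $\E Y_a^4=O(1)$. Hence $\|M_jY\|^2\to r_{j,n+2}$.

A reader who grants the Gaussian substitution of Ref.~\cite{source} needs only this step. The next two steps complete its justification.

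\textit{Step 2: Oddness gives orthogonality.} Let $e=e_{jm}$ with $m\le n+1$. Write $Y=\sum_\alpha Y^\alpha$ and $e=\sum_\alpha e^\alpha$, with each piece supported on one top-level module. Given $\mathcal F_{n-1}$, the vector $e$ is known and the $Y^\alpha$ are independent and centered. The cross terms therefore vanish, and
\begin{align}
\E\big[\langle Y,e\rangle^2\,\big|\,\mathcal F_{n-1}\big]
&\le\sum_\alpha\|e^\alpha\|^2\,\E\big[\|Y^\alpha\|^2\,\big|\,\mathcal F_{n-1}\big]\nonumber\\
&\le K^2\,\E H_{n,a}^2/P_1\to0.
\end{align}

\textit{Step 3: Continuity gives $\|u_{n+2}-Y\|\to0$.} For even $n$, this norm is at most $K\|Ju_n-H_n\|$, which vanishes by (\ref{eq:field}). For odd $n$, the bound has the additional term $\|d\odot H_n\|$, where $d=\phi'(Ju_{n-1})-\phi'(H_{n-1})$. Pick a neuron $a$ uniformly at random. By (\ref{eq:field}), $(Ju_{n-1})_a-H_{n-1,a}\to0$ in probability. The law of $H_{n-1,a}$ does not depend on the network size and is carried by the continuity points of $\phi'$. Hence $d_a\to0$ in probability. Since $|d_a|\le K$,
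\begin{equation}
\E\|d\odot H_n\|^2\le\big(\E d_a^4\;\E H_{n,a}^4\big)^{1/2}\to0.
\end{equation}

The three steps show that $\|M_ju_{n+2}\|^2\to r_{j,n+2}$, and that $\langle u_{n+2},e_{jm}\rangle\to0$ for $m\le n+1$. The one remaining coefficient is nonnegative, so it tends to $\sqrt{r_{j,n+2}}$ by Pythagoras' theorem. This proves (\ref{eq:claim}).\qed

For (\ref{eq:mfq}) alone, no derivative of $\phi$ is needed. Take $\epsilon=0$, use $|Y_a|\le1$ in Steps 1 and 2, and apply the random-neuron argument of Step 3 to $\phi$ itself.

\subsection{Appendix B: Derivation of (\ref{eq:rate})}

The components $q_l^\epsilon(t)$ with $l<i$ stay zero. On the levels $i,\dots,j$, Eq.~(\ref{eq:mfe}) is multiplication by a nonnegative triangular matrix $D(t)$, with $D_{lk}(t)=\sigma_k^2G_{v(t)}(A_l(t))$ for $k\le l$. Its limit $D$ has diagonal entries $R_l^2$. Since $G$ is positive and continuous, for any $\eta>0$ we eventually have $D(t)\le(1+\eta)D$ entrywise. Thus $\limsup q_j^\epsilon(t)^{1/t}$ is at most the spectral radius of $D$, which is $\max_{i\le l\le j}R_l^2$.

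Conversely, $q_l^\epsilon(t)$ is non-decreasing in $l$, because $\|M_l\epsilon(t)\|$ is. For $i\le l\le j$ we therefore have $q_l^\epsilon(0)>0$ and
\begin{equation}
q_j^\epsilon(t)\ge q_l^\epsilon(t)\ge q_l^\epsilon(0)\prod_{s<t}D_{ll}(s).
\end{equation}
Hence $\liminf q_j^\epsilon(t)^{1/t}\ge R_l^2$.\qed

\subsection{Appendix C: Relevant kernels}

To prove (\ref{eq:series}), let $h_n$ be the Hermite polynomials, normalized to form an orthonormal basis of $L^2(Dz)$. We use two classical identities. For standard Gaussians $z,z'$ that are jointly Gaussian with correlation $\rho$, Mehler's formula states that $\E h_m(z)h_n(z')$ equals $\rho^n$ if $m=n$ and $0$ otherwise. For Lipschitz $f$, integration by parts gives $\E f'(z)h_{n-1}(z)=\sqrt n\,\E f(z)h_n(z)$.

Expand $\phi(\sqrt vz)=\sum_nb_nh_n(z)$. Only odd $n$ occur, and $\phi'(\sqrt vz)=\sum_n\sqrt{n/v}\,b_nh_{n-1}(z)$. Mehler's formula with $\rho=c/v$ now gives both parts of (\ref{eq:series}), including at $c=v$. Finally, $b_1=\sqrt v\,\E\phi'(\sqrt vz)>0$. Some higher coefficient is nonzero because $\phi$ is bounded and so cannot be linear.\qed

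To prove Theorem 2(c), note that $\phi_\infty(x)=\E\sgn(x+\xi)$, where $\xi$ is a centered Gaussian of variance $2/\pi$. Thus $F(c)$ is the mean product of the signs of two Gaussians with correlation $\rho=c/w$, where $w=v+2/\pi$. View them as projections of an isotropic planar vector onto two directions at angle $\arccos\rho$. Their signs differ with probability $(\arccos\rho)/\pi$, so
\begin{equation}\label{eq:arcsine}
F(c)=\frac2\pi\arcsin\frac cw.
\end{equation}
It follows that $A_j=w\sin\theta_j$ and $F'(A_j)=2/(\pi w\cos\theta_j)$. The case $j=L$ gives $w(1-\sin\theta_L)=2/\pi$. Substitution into (\ref{eq:master}) yields (\ref{eq:closed}).

With $\delta_j=\theta_j-\theta_{j-1}$, the addition formula for the sine gives
\begin{equation}\label{eq:trig}
R_j^2=\frac{\sin\delta_j+(1-\cos\delta_j)\tan\theta_j}{\theta_j}
\le\frac{\delta_j}{\theta_j}+\frac{\delta_j^2\tan\theta_j}{2\theta_j}.
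\end{equation}
Suppose that $\delta^2\tan\theta_L\le1/2$. If $\theta_j\le1$, then $\tan\theta_j\le2\theta_j$, and so $R_j^2\le1+\delta^2$. If $\theta_j>1$, then $\tan\theta_L>1$, so $\delta<1/\sqrt2$ and $R_j^2\le\delta+1/4<1$. Hence $\lambda_{max}\le\delta^2/2$.\qed

The upper bound in (\ref{eq:trig}) equals $R_j^2[1+O(\delta_j^2)]$, and it is the approximation used in Ref.~\cite{source}. At the first active level, $R_k^2=\tan\theta_k/\theta_k$. This gives $\lambda_k=\pi^2\Delta_k^2/24+O(\Delta_k^4)$, so the order $L^{-2}$ is attained.

\subsection{Appendix D: Universality}

Let $\phi$ be any activation function in our class. Fix $0\le q_{j-1}\le q_j<1$ with $q_j>0$, and let $q_L\to1$. We show that $R_j^2$ tends to the value in (\ref{eq:closed}).

In this limit $v\to\infty$ and $\phi(\sqrt vz)\to\sgn z$ in $L^2(Dz)$. The coefficients $b_n^2$ of $f_v(\rho)=F_v(v\rho)$ therefore converge in $\ell^1$ to those of the sign kernel $f(\rho)=(2/\pi)\arcsin\rho$. Thus $f_v\to f$ uniformly on $[0,1]$, and $f_v'\to f'$ uniformly on compact subsets of $[0,1)$. For $l=j-1,j$, it follows that $\rho_l=A_l/v=f_v^{-1}(q_l)\to\sin\theta_l<1$. By (\ref{eq:master}),
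\begin{equation}
R_j^2=\frac{(\rho_j-\rho_{j-1})f_v'(\rho_j)}{q_j}\to\frac{\sin\theta_j-\sin\theta_{j-1}}{\theta_j\cos\theta_j}.
\end{equation}
The higher levels of a nearly saturated network therefore have the exponents of the $\phi_\infty$ network with the same activities.\qed

\end{document}
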